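\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\tilde O}

\title{A Short Proof of the Feature Learning Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bordelon, Atanasov and Pehlevan used dynamical mean field theory to predict that feature learning in a two-layer linear model changes the time exponent of the loss from the source exponent $\beta$ to $\beta\max\{1,\frac{2}{1+\beta}\}$. We give an elementary proof. Under gradient flow the network behaves exactly like one neuron, and the outer weight of that neuron never decreases. For any spectrum, this bounds the loss on both sides by lazy learning curves run on a faster clock. The exponent then follows by separating variables in a scalar equation. The same comparison gives the finite width terms. A further argument proves the four-term law for online SGD, up to the finite width plateau and for learning rates a polylogarithmic factor below the stability scale. We also correct the predicted plateau for easy tasks and the predicted dependence on the feature learning rate.
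\end{abstract}

\section{Introduction}

The loss of a neural network often falls as a power of its training time and size \cite{kaplan,hoffmann}. When the kernel stays fixed, the exponents can be computed from the spectrum of the kernel and the coefficients of the target \cite{bap24,paquette,lin}. Bordelon, Atanasov and Pehlevan \cite{bap} extended this picture to a model whose kernel moves. For a target with source exponent $\beta$, their central result replaces the lazy rate $t^{-\beta}$ by
\begin{equation}\label{eq:chi}
L(t)\sim t^{-\chi(\beta)},\qquad \chi(\beta)=\beta\max\Big\{1,\frac{2}{1+\beta}\Big\},
\end{equation}
with three further terms for finite width and batch size. To reach it they derive mean field equations for two-time correlation and response functions, discard terms expected to be subleading, and solve for the exponent in a power law ansatz. The answer is much simpler than this route to it, which suggests the following.

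\medskip
\noindent\textbf{Question: \textit{Can the rich scaling law be obtained by comparing the network directly with its lazy limit?}}

\subsection{Our Contributions}
\begin{enumerate}
\item We prove such a comparison for every spectrum, target, width and feature learning rate (Proposition~\ref{prop:compare}). Its main ingredient is that the prediction never has negative correlation with the residual.
\item We deduce \eqref{eq:chi} for every $\beta>0$, with matching upper and lower bounds. The whole proof consists of Section~\ref{sec:compare} and one paragraph of Section~\ref{sec:power}.
\item We prove the finite width and SGD terms for the random model itself, with no mean field approximation (Theorem~\ref{thm:main}). The SGD statement needs conditions on the learning rate and the training time.
\item We correct two details of \cite{bap}. The plateau is $N^{-\alpha\min\{1,\beta\}}$, and the prefactor for hard tasks is $\gamma^{-\beta/(1+\beta)}$.
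\end{enumerate}

\subsection{Related Works}

The model, the exponents and their explanation by growth of the kernel are due to \cite{bap}. We rely on none of the derivations there. The lazy law was obtained in \cite{bap24} by mean field theory and in \cite{paquette} through a deterministic equivalent. Lin et al.\ \cite{lin} proved finite width bounds for the lazy model, and Appendix~\ref{app:width} splits the spectrum into a head and a tail as they do.

Conservation laws and the preconditioner they induce are standard tools for linear networks \cite{arora,du}. Azulay et al.\ \cite{azulay} showed that a single linear neuron follows a mirror flow after a change of time, and Kunin et al.\ \cite{kunin} developed this for unbalanced initializations. Lemma~\ref{lem:neuron} is a form of these conservation laws, and the potential in Appendix~\ref{app:growth} comes from this mirror flow.

The closest work is by Watanabe, Karakida and Teramae \cite{watanabe}. They prove the time exponent, including the logarithm at $\beta=1$, for gradient flow on linear networks of any depth with small random initialization, and with standard initialization when $\beta<1$. Our rescaled predictor, clock and variation of constants formula all have counterparts in their paper. They extract the growth of the predictor norm from a nonlinear integral equation and then derive the loss. Their setting also requires control of the layer imbalance and of the escape from the origin. The step we add is Lemma~\ref{lem:mono}, which we have not seen elsewhere. It removes the unknown norm from the integral, leaving explicit inequalities that hold before any power law is assumed. We treat only depth two, but include the width bottleneck and minibatch noise of \cite{bap}.

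\section{The Model}

The features $\psi$ have covariance $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ of finite trace, and the target is $w^\star\cdot\psi$. The student of \cite{bap} is $\frac1N w^\top A\psi$, where $w(0)=0$ and $A(0)$ has $N$ rows of independent standard Gaussians. Each update of $A$ ends in the factor $A(0)$, so $A=WA(0)$ with $W(0)=I$. We absorb $N^{-1/2}$ into $w$ and set
\[
S=\frac{A(0)}{\sqrt N},\quad \Phi=\Lambda^{1/2}S^\top,\quad y=\Lambda^{1/2}w^\star,\quad \theta=W^\top w,\quad \Delta=y-\Phi\theta,\quad g=\Phi^\top\Delta .
\]
The test loss is $L=|\Delta|^2$. Online SGD with batch size $B$, learning rate $\eta$ and feature learning rate $\gamma>0$ makes the simultaneous updates
\begin{equation}\label{eq:sgd}
w\leftarrow w+\eta W\hat g,\qquad W\leftarrow W+\eta\gamma\, w\hat g^\top,\qquad
\hat g=\frac1B\sum_{i=1}^B S\psi_i\psi_i^\top(w^\star-S^\top\theta).
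\end{equation}
The mean of $\hat g$ is $g$. After $n$ steps the time is $t=\eta n$, and the corresponding gradient flow is
\begin{equation}\label{eq:flow}
\dot w=Wg,\qquad \dot W=\gamma\,wg^\top .
\end{equation}
The infinite width system of \cite[Appendix E]{bap} is \eqref{eq:flow} with $S=I$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Since $\dot L=-2|\dot w|^2-2|\dot W|^2/\gamma$, the flow has finite length on bounded intervals and exists for all time.

Let $K=\Phi\Phi^\top$ be the initial kernel and $\Pi_\epsilon$ its spectral projection on $[0,\epsilon]$. The spectral measure $\mu$ of the target is defined by $\mu[0,\epsilon]=|\Pi_\epsilon y|^2$. The lazy model, $\gamma=0$, has loss $\int e^{-2\lambda t}\,d\mu(\lambda)$.

\section{Comparing the Rich and Lazy Dynamics}\label{sec:compare}

In this section the spectrum and the target are arbitrary. We assume $g(0)\ne0$, since otherwise nothing moves. Zeros of $g$ are equilibria, so $g(t)\neq0$ for all $t$.

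\begin{lemma}[One neuron]\label{lem:neuron}
Along the flow \eqref{eq:flow}, define a scalar $\rho$ and a vector $z$ by
\[
\dot\rho=\gamma\, z\cdot g,\qquad \dot z=\rho g,\qquad \rho(0)=1,\quad z(0)=0 .
\]
Then $\theta=\rho z$ and $\rho^2=1+\gamma|z|^2$.
\end{lemma}

\begin{proof}
The triples $(1+\gamma|w|^2,\ \theta,\ W^\top W-I)$ and $(\rho^2,\ \rho z,\ \gamma zz^\top)$ both start at $(1,0,0)$ and solve the linear system
\[
\dot a=2\gamma\, v\cdot g,\qquad \dot v=(aI+E)g,\qquad \dot E=\gamma(gv^\top+vg^\top).
\]
They are therefore equal. The derivative of $\rho^2-\gamma|z|^2$ is zero.
\end{proof}

Define the clock $\tau(t)=\int_0^t\rho^2\,ds$. The equation $\frac{d}{dt}\Phi z=\rho Ky-\rho^2K\Phi z$ is linear in $\Phi z$. Solving it gives $\Delta=r(K)y$, where
\begin{equation}\label{eq:filter}
r(\lambda)=1-\int_0^t\lambda\rho(t)\rho(s)\,e^{-\lambda(\tau(t)-\tau(s))}ds
=\rho(t)e^{-\lambda\tau(t)}\Big[1-\int_0^t\frac{\dot\rho(s)}{\rho(s)^2}\,e^{\lambda\tau(s)}ds\Big].
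\end{equation}
The second form follows by integrating by parts. The first shows that $r\le1$. The correlation of the prediction $\Phi\theta$ with the residual is
\begin{equation}\label{eq:q}
q=\theta\cdot g=\int r(1-r)\,d\mu,\qquad\text{and}\qquad \frac{d}{dt}\rho^2=2\gamma q .
\end{equation}

\begin{lemma}[The neuron only grows]\label{lem:mono}
For all $t>0$ we have $q>0$, so $\rho$ is increasing.
\end{lemma}

\begin{proof}
At a zero of $q$ we have $\dot\rho=0$ and $\dot\theta=\rho^2g$, and hence
\[
\dot q=\rho^2\Big(|g|^2-\int\lambda\, r(1-r)\,d\mu\Big).
\]
In particular $\dot q(0)>0$. Suppose $q$ has a first positive zero $t$. Then $\dot\rho>0$ on $(0,t)$, so the bracket in \eqref{eq:filter} decreases in $\lambda$, from $1/\rho(t)$ to $-\infty$. Thus $r$ changes sign once, from positive to negative, at some $\lambda_0$. Because $q(t)=0$,
\[
\int\lambda\, r(1-r)\,d\mu=\int(\lambda-\lambda_0)\,r(1-r)\,d\mu\le0 .
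\]
This gives $\dot q(t)>0$, which is impossible at a first zero.
\end{proof}

\begin{proposition}[Comparison]\label{prop:compare}
For all $t>0$,
\begin{gather}
\frac14\,\mu\Big[0,\frac1{2t\dot\tau}\Big]\ \le\ L(t)\ \le\ \int e^{-\lambda\tau}d\mu,\label{eq:loss}\\
1+\gamma\int_{\lambda>0}\frac{(1-e^{-\lambda\tau})^2}{\lambda}\,d\mu\ \le\ 1+\gamma|\theta|^2\ \le\ \dot\tau^2\ \le\ 1+4\gamma\int_{\lambda>0}\frac{1-e^{-\lambda\tau}}{\lambda}\,d\mu .\label{eq:clock}
\end{gather}
\end{proposition}

\begin{proof}
Insert $\rho(s)^2\le\rho(t)\rho(s)\le\rho(t)^2$ in the first form of \eqref{eq:filter} to get
\[
1-\lambda t\dot\tau\le r(\lambda)\le e^{-\lambda\tau}.
\]
Since $L=\int r^2d\mu$, the left inequality gives the lower bound in \eqref{eq:loss}. Since $q\ge0$ says that $\int r^2d\mu\le\int r\,d\mu$, the right inequality gives the upper bound.

Lemma~\ref{lem:neuron} gives $\dot\tau^2=\rho^4=\rho^2+\gamma|\theta|^2$, and $\Phi\theta=(1-r(K))y$ gives $|\theta|^2\ge\int_{\lambda>0}(1-r)^2\lambda^{-1}d\mu$. This proves the first two inequalities of \eqref{eq:clock}. For the third, \eqref{eq:q} and $r(0)=1$ give $d\rho^4/d\tau=4\gamma q\le4\gamma\int_{\lambda>0}e^{-\lambda\tau}d\mu$, which we integrate in $\tau$.
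\end{proof}

\section{Scaling Laws Under Source and Capacity Conditions}\label{sec:power}

As in \cite{bap}, we now fix $\alpha>1$ and $\beta>0$ and assume
\begin{equation}\label{eq:sc}
\lambda_k\asymp k^{-\alpha},\qquad \sum_{j\ge k}\lambda_j(w_j^\star)^2\asymp k^{-\alpha\beta}.
\end{equation}
The constants $c,C,N_0$ and those hidden in $\asymp$ and $\lesssim$ depend only on $\alpha,\beta,\gamma$ and the constants in \eqref{eq:sc}.

\begin{theorem}\label{thm:main}
Let $t\ge1$ and $T=t^{\max\{1,\,2/(1+\beta)\}}$.
\begin{enumerate}
\item[(a)] At infinite width, gradient flow has $L(t)\asymp T^{-\beta}=t^{-\chi(\beta)}$ if $\beta\ne1$, and $L(t)\asymp t^{-1}\log(1+t)^{-1/2}$ if $\beta=1$. In every case $-\log L(t)/\log t\to\chi(\beta)$.
\item[(b)] If $\beta\ne1$ and $N\ge N_0$, gradient flow satisfies
\[
\E L(t)\asymp F_N(T):=\underbrace{T^{-\beta}}_{\text{infinite width}}+\underbrace{N^{-\alpha\min\{1,\beta\}}}_{\text{plateau}}+\underbrace{\tfrac1N\,T^{-(1-1/\alpha)}}_{\text{width transient}} .
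\]
\item[(c)] Let $\beta\ne1$, $N\ge N_0$, $B\ge1$ and $\psi\sim\mathcal N(0,\Lambda)$. Run \eqref{eq:sgd} for $n=t/\eta$ steps. Suppose that $T\le N^\alpha$ and $\eta T/t\le(\log nN)^{-C_0}$, where $C_0$ is a large absolute constant. There is an event $\Omega$, whose complement has probability smaller than any power of $1/N$, such that
\[
\E[L(t)\mathbf 1_\Omega]\asymp F_N(T)+\underbrace{\tfrac\eta B\,T^{-(2-1/\alpha)}}_{\text{minibatch noise}} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof of the Time Exponent}
At infinite width $K=\Lambda$, so $\mu[0,\epsilon]\asymp\epsilon^\beta$ for $\epsilon\le1$. For small $c$, each band $(c\epsilon,\epsilon]$ then has mass $\asymp\epsilon^\beta$. Summing over geometric bands shows, for $\tau\ge1$, that $\int e^{-\lambda\tau}d\mu\asymp\tau^{-\beta}$ and that both integrals in \eqref{eq:clock} have the order
\[
H(\tau)=\tau^{1-\beta}\ \ (\beta<1),\qquad H(\tau)=\log(1+\tau)\ \ (\beta=1),\qquad H(\tau)=1\ \ (\beta>1).
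\]
For $\tau\le1$ they are bounded. Hence $\dot\tau\asymp\sqrt{1+\gamma H(\tau)}$ at all times. Separating variables,
\begin{equation}\label{eq:solve}
t\asymp\frac{\tau}{\sqrt{1+\gamma H(\tau)}}\asymp\frac{\tau}{\dot\tau}.
\end{equation}
As $\tau\ge t\ge1$, both sides of \eqref{eq:loss} are therefore of order $\tau^{-\beta}$. By \eqref{eq:solve}, $\tau$ is of order $t^{2/(1+\beta)}$, $t\sqrt{\log(1+t)}$ and $t$ in the three cases. This proves (a). \qed

\paragraph{Dependence on the Feature Learning Rate}
The constants in \eqref{eq:solve} and in $L\asymp\tau^{-\beta}$ are uniform over $0<\gamma\le1$. For $\beta<1$ we obtain
\[
L(t)\asymp\min\big\{t^{-\beta},\ (\gamma t^2)^{-\beta/(1+\beta)}\big\}.
\]
The late time prefactor is $\gamma^{-\beta/(1+\beta)}$ and the crossover time is $\gamma^{-1/(1-\beta)}$. These replace the estimates $\gamma^{-\beta}$ and $\gamma^{-1/(1-\chi)}$ of \cite{bap}.

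\paragraph{Finite Width}
Proposition~\ref{prop:compare} holds for each realization of $S$. Part (b) therefore needs only static estimates on the initial kernel, chiefly $\E\mu[0,1/T]\asymp F_N(T)$. We prove them in Appendix~\ref{app:width}. The plateau is given in \cite{bap} as $N^{-\alpha\min\{2,\beta\}}$. This changes the sum only by a constant factor when $\beta<1$ or $T\le N^\alpha$. When $\beta>1$ and $T\gg N^\alpha$ it is too small, because even the best $\theta$ has expected loss $\gtrsim N^{-\alpha}$. Our plateau agrees with the lazy one in \cite{paquette}.

\paragraph{Finite Batches and Steps}
Part (c) is proved in Appendix~\ref{app:sgd}. The kernel grows by a factor of order $T/t$ during training, so $\eta T/t$ is the final effective learning rate. Linear stability of the top mode requires it to be $O(1)$. Our hypothesis is stronger than this by a power of a logarithm.

\paragraph{Compute Optimal Exponents}
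Fix the budget $Nt$ and regard $\eta/B$ as a constant, as in \cite{bap}. The terms containing $N$ then increase with $t$ and the others decrease, so the sum is minimized, up to constants, where the two groups balance. This recovers the exponents of \cite{bap}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
& $\beta<1$ & $1<\beta<2-1/\alpha$ & $\beta>2-1/\alpha$\\
\hline
Optimal $N$ & $t^{2/(\alpha(1+\beta))}$ & $t^{\beta-1+1/\alpha}$ & $t$\\
\hline
Decay exponent in $Nt$ & $\frac{2\alpha\beta}{\alpha(1+\beta)+2}$ & $\frac{\alpha\beta}{\alpha\beta+1}$ & $1-\frac1{2\alpha}$\\
\hline
\end{tabular}
\end{center}
In the last column, the logarithmically small $\eta$ required by (c) contributes logarithmic factors.

\section{Discussion}

Feature learning both rescales the kernel and adds a spike to it. Lemma~\ref{lem:neuron} accounts for the spike exactly, and Lemma~\ref{lem:mono} shows that the overshoot it causes in fast modes does little harm. In particular, since $\tau\ge t$, the rich loss at time $t$ is at most the lazy loss at time $t/2$ for every task and every $\gamma$.

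\paragraph{Flow Time and Step Count}
The gain on hard tasks is measured in the time $t=\eta n$. A constant learning rate with $\eta T/t\lesssim1$ needs $n\gtrsim T$ steps, so the theorem gives no gain in the number of steps over a lazy model with a well tuned learning rate. A similar limit on acceleration appears for normalized SGD in \cite{lavie}.

\paragraph{Limitations and Future Directions}
Parts (a) and (b) hold at all times $t\ge1$, but (c) does not cover a fixed $\eta$ as $t\to\infty$, or SGD long after the plateau is reached. For $\beta>1$ we expect the logarithms in its hypothesis to be unnecessary. We treat the boundary $\beta=1$ only at infinite width, and we do not address sample reuse or the nonlinear networks tested in \cite{bap}.

\appendix
\section*{Appendix}

\section{Finite Width Effects}\label{app:width}

We use two standard facts about a standard Gaussian matrix $G$ with $k$ columns. Each holds with probability at least $1-2e^{-u^2/2}$.
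\begin{itemize}
\item If $G$ has $m\ge k$ rows, its singular values lie within $\sqrt k+u$ of $\sqrt m$ \cite{ds}.
\item If $\Sigma\succeq0$ has finite trace, then $\|\Sigma^{1/2}G\|\le\sqrt{\tr\Sigma}+\|\Sigma\|^{1/2}(\sqrt k+u)$ \cite[Section 10]{hmt}.
\end{itemize}
Subscripts such as $\le k$ select modes, and $s_j$ is column $j$ of $S$. By these facts, an event $\mathcal E$ of probability at least $1-e^{-cN}$ has the following properties:
\begin{enumerate}
\item[(E1)] the singular values of $S_{\le k}$ lie in $[\frac14,2]$ for $k\le N/4$;
\item[(E2)] $\|\Phi_{>k}\|^2\lesssim(1+k)^{-\alpha}$ for $0\le k\le N$;
\item[(E3)] $\sum_{N<j\le5N}s_js_j^\top\succeq\frac14I$.
\end{enumerate}
On $\mathcal E$, the min-max principle shows that $K$ has rank $N$ and that its $j$th eigenvalue is $\asymp j^{-\alpha}$ for $j\le N$. Also, summing \eqref{eq:sc} over geometric blocks gives $|w^\star_{\le k}|^2\asymp k^{\alpha\max\{0,1-\beta\}}$ for large $k$ and $\beta\ne1$.

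\subsection{The Initial Kernel}

\begin{lemma}\label{lem:static}
Let $\beta\neq1$. Then $\E\mu[0,\epsilon]\asymp F_N(1/\epsilon)$ for $0<\epsilon\le1$. On $\mathcal E$ the following also hold. If $\beta>1$, the minimizer $\theta_*$ of $L$ satisfies $|\theta_*|\lesssim1$ and $L(\theta_*)\lesssim N^{-\alpha}$. If $\beta<1$ and $p=2\beta/(1-\beta)$, then
\begin{equation}\label{eq:approx}
\min_{|\theta|\le R}L(\theta)+N^{-\alpha\beta}\asymp R^{-p}+N^{-\alpha\beta}\qquad(R\ge1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Fitting the first $k$ modes.} For $k\le N/4$ put $V=S_{\le k}(S_{\le k}^\top S_{\le k})^{-1}$ and $Z=\Phi_{>k}V$. On $\mathcal E$ we have $\|V\|\le4$ and $\Phi V=\Lambda_{\le k}^{1/2}+Z$. The vector $\theta_k=Vw^\star_{\le k}$ has residual $y_{>k}-Zw^\star_{\le k}$, so by (E2)
\[
|\theta_k|^2\lesssim k^{\alpha\max\{0,1-\beta\}},\qquad L(\theta_k)\lesssim k^{-\alpha\min\{1,\beta\}}.
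\]
For $\beta>1$, take $k=\lfloor N/4\rfloor$ and use $N^{-\alpha}|\theta_k-\theta_*|^2\lesssim L(\theta_k)$. For $\beta<1$, the vectors $0$ and $\theta_k$ give the upper bound in \eqref{eq:approx}. For the lower bound choose $k\asymp R^{2/(\alpha(1-\beta))}$ with $|w^\star_{\le k}|\ge3R$. If $k>N/4$, then $R^{-p}\lesssim N^{-\alpha\beta}$. Otherwise (E1) gives $L(\theta)\gtrsim k^{-\alpha}|w^\star_{\le k}-S_{\le k}^\top\theta|^2\ge k^{-\alpha}R^2\asymp R^{-p}$.

\emph{Upper bound on $\mu$.} Write $\Pi=\Pi_\epsilon$. We may assume $\epsilon$ is small. Since $\Phi S_{\le k}=K\Lambda_{\le k}^{-1/2}$,
\[
\Pi\Lambda_{\le k}^{1/2}=K\Pi\Lambda_{\le k}^{1/2}\,\Lambda_{\le k}^{-1}(S_{\le k}^\top S_{\le k})^{-1}-\Pi Z .
\]
On $\mathcal E$, the first term on the right has norm at most $C\epsilon k^\alpha\|\Pi\Lambda_{\le k}^{1/2}\|$. Taking $k=\lfloor c\min\{\epsilon^{-1/\alpha},N\}\rfloor$ gives $\|\Pi\Lambda_{\le k}^{1/2}\|\le2\|Z\|$, and so $|\Pi y|\le2\|Z\||w^\star_{\le k}|+|y_{>k}|$. Conditionally on $S_{\le k}$, the matrix $Z$ has the law of $\Lambda_{>k}^{1/2}G(V^\top V/N)^{1/2}$. Hence $\E\|Z\|^2\mathbf 1_{\mathcal E}\lesssim k^{1-\alpha}/N$, and
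\[
\E|\Pi y|^2\lesssim k^{1-\alpha}|w^\star_{\le k}|^2/N+k^{-\alpha\beta}+e^{-cN}\lesssim F_N(1/\epsilon).
\]

\emph{Lower bound on $\mu$.} Changing the sign of a column preserves the law of $S$, so $\E|\Pi y|^2=\sum_jy_j^2\,\E\Pi_{jj}$. Fix an index $i$ with $y_i\ne0$. We recover the three terms in turn.

First, $\E\Pi_{jj}\ge1-\E K_{jj}/\epsilon=1-\lambda_j/\epsilon$. The modes with $\lambda_j\le\epsilon/2$ contribute $\gtrsim\epsilon^\beta$.

Second, let $\Phi_{(j)}$ be $\Phi$ with row $j$ set to zero, and let $H_j=\Phi_{(j)}^\top\Phi_{(j)}$. The vector $e_j-\sqrt{\lambda_j}\,\Phi_{(j)}H_j^{-1}s_j$ lies in $\ker K$, so $\Pi_{jj}\ge(1+\lambda_js_j^\top H_j^{-1}s_j)^{-1}$. By (E3), $\E\Pi_{jj}\gtrsim(1+\lambda_jN^\alpha)^{-1}$ for $j\notin(N,5N]$. The mode $i$ contributes $\gtrsim N^{-\alpha}$, and the modes $j>5N$ contribute $\gtrsim N^{-\alpha\beta}$.

Third, we may assume $\epsilon\ge CN^{-\alpha}$, since otherwise the transient is $O(N^{-\alpha})$. Put $K'=\Phi_{(i)}\Phi_{(i)}^\top$, $v=\sqrt{\lambda_i}\,\Phi_{(i)}s_i$ and $u=\mathbf 1_{[0,\epsilon]}(K')v$. If $Kx=\sigma x$ with $\sigma>\epsilon$, then $(\sigma-K')x=x_iv$ outside coordinate $i$. Inverting $\sigma-K'$ on the spectral subspace $[0,\epsilon]$ gives
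\[
x_i\langle x,u\rangle=x_i^2\langle u,(\sigma-K')^{-1}u\rangle\ge x_i^2|u|^2/\|K\|.
\]
Sum over an orthonormal basis of these eigenvectors. Since $u\perp e_i$,
\[
\sqrt{\Pi_{ii}}\,|u|\ge-\langle\Pi e_i,u\rangle=\langle(I-\Pi)e_i,u\rangle\ge(1-\Pi_{ii})|u|^2/\|K\|.
\]
As $|u|\le\|K\|$, it follows that $\Pi_{ii}\ge|u|^2/(4\|K\|^2)$. Now $s_i$ is independent of $\Phi_{(i)}$, and the eigenvalues of $K'$ interlace those of $K$. Thus
\[
\E|u|^2=\frac{\lambda_i}N\,\E\tr\big(K'\mathbf 1_{[0,\epsilon]}(K')\big)\gtrsim\frac{\epsilon^{1-1/\alpha}}N .
\]
Finally $\|K\|\lesssim1$ on $\mathcal E$, and $\E|u|^2\mathbf 1_{\mathcal E^c}\lesssim e^{-cN}$ because $\E\|K\|^4\lesssim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

It suffices to show that, on $\mathcal E$,
\begin{equation}\label{eq:finiteclock}
t\dot\tau\lesssim T,\qquad \tau\gtrsim\min\{T,N^\alpha\}.
\end{equation}
Indeed, we can then take expectations in \eqref{eq:loss} and apply Lemma~\ref{lem:static}, summing over geometric bands for the upper bound. The event $\mathcal E^c$ contributes at most $|y|^2e^{-cN}$ to either side.

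If $\beta>1$, then $\int_{\lambda>0}\lambda^{-1}d\mu=|\theta_*|^2\lesssim1$, and \eqref{eq:clock} gives $\dot\tau\asymp1$.

Let $\beta<1$. For every $\theta$ we have $|\Pi_\epsilon y|\le\sqrt{L(\theta)}+\sqrt\epsilon\,|\theta|$. With $R=\epsilon^{-(1-\beta)/2}$ in \eqref{eq:approx}, this gives $\mu[0,\epsilon]\lesssim\epsilon^\beta+N^{-\alpha\beta}$. There are no eigenvalues in $(0,cN^{-\alpha})$, so $\mu(0,\epsilon]\lesssim\epsilon^\beta$. Hence $\dot\tau\lesssim1+\tau^{(1-\beta)/2}$ by \eqref{eq:clock}. Conversely, while $1\le\tau\le N^\alpha$, \eqref{eq:loss} gives $L\lesssim\tau^{-\beta}$. Then \eqref{eq:clock} and \eqref{eq:approx} give $\dot\tau\gtrsim1+|\theta|\gtrsim\tau^{(1-\beta)/2}$. Integrating these two bounds proves \eqref{eq:finiteclock}. \qed

\section{Finite Batch and Step Size Effects}\label{app:sgd}

Lemma~\ref{lem:neuron} is only approximate in discrete time. We first show that SGD follows gradient descent over short windows. A potential function then controls the norm and settles hard tasks. For easy tasks we also track the noise stored in slow modes.

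\subsection{Preliminaries}

Condition on $S\in\mathcal E$, so that $\tr K\lesssim1$. Multiplying $w$ and $y$ by $\sqrt\gamma$ reduces to $\gamma=1$. Put $\ell=\log(nN)$ and $\delta=\sqrt{\eta T/t}$. We write $\tO(x)$ for a quantity of norm at most $\ell^Cx$, with an absolute exponent independent of $C_0$. By the choice of $C_0$ and $N_0$, every $\tO(\delta)$ below is as small as needed. \emph{Negligible} means smaller than any power of $1/(nN)$.

Let $\xi=\hat g-g$. Given the current state, Gaussian moment formulas show that for any operator $\Gamma$ and any $k\ge2$,
\begin{equation}\label{eq:noise}
\E|\Gamma\xi|^2=\frac{L|\Gamma\Phi^\top|^2+|\Gamma g|^2}{B}\asymp\frac LB|\Gamma\Phi^\top|^2,\qquad \|\xi\|_{L^k}\lesssim k\sqrt L .
\end{equation}
Outside an event of negligible probability, $|\xi|\le\ell^2\sqrt L$ at every step. We also use Burkholder's inequality \cite{burkholder}: martingale differences $d_i$ in a Hilbert space satisfy $\|\sum d_i\|_{L^k}\le k(\sum\|d_i\|_{L^k}^2)^{1/2}$ for $k\ge2$.

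Collect the weights in the $N\times(N+1)$ matrix $X=(w,W)$. With $h=\eta\hat g$, one step is
\[
X_+=X(I+G(h)),\qquad G(h)=\begin{pmatrix}0&h^\top\\ h&0\end{pmatrix}.
\]
Let $\phi$ be the gradient descent map, which uses $h=\eta g$. Define
\[
a=1+w^\top w,\qquad P=W^\top W+(w^\top w)I,\qquad D=WW^\top-ww^\top-I .
\]
Initially $D=0$, and a step of either kind gives
\begin{equation}\label{eq:step}
\theta_+-\theta=(P+\theta^\top h)h,\quad a_+-a=2\theta^\top h+|Wh|^2,\quad D_+-D=|h|^2ww^\top-Whh^\top W^\top .
\end{equation}
The matrix $D$ measures the error in the one-neuron description:
\begin{equation}\label{eq:defect}
\|P-aI-\theta\theta^\top/a\|\le\|D\|.
\end{equation}
To see this, put $Y=(I+ww^\top)^{-1/2}W$. The left side is $\|Y^\top Y-I\|$, which equals $\|YY^\top-I\|\le\|D\|$ because $Y$ is square. If $\|D\|\le a/2$, then $\|X\|^2\lesssim a$, $|\theta|\le2a$ and $P\asymp aI$.

\subsection{SGD Over a Short Window}

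\begin{lemma}\label{lem:window}
Let the state $X_0$ have loss $L$ and satisfy $\|D\|\le a/2$ and $\eta a=\tO(\delta^2)$. Let $1\le m\le n$ and $\eta mL\le\ell^{-12}a$. Each of the first $m$ steps of gradient descent from $X_0$ lowers the loss by at least $c\eta a|g|^2$, and these steps have $\sum|h|\lesssim\ell^{-6}$. Outside an event of negligible probability, the SGD iterates $X_j$ satisfy, for all $j\le m$,
\begin{equation}\label{eq:shadow}
|X_j-\phi^jX_0|=\tO(\delta)\sqrt a,\qquad |\Delta(X_j)-\Delta(\phi^jX_0)|=\tO(\delta)\sqrt L .
\end{equation}
\end{lemma}

\begin{proof}
The map $\phi$ is polynomial, so it extends to complex matrices. We bound its iterates on the complex ball $\mathcal B=\{|X-X_0|\le\ell^{-3}\sqrt a\}$, which will also bound their derivatives. We claim that for $X\in\mathcal B$ and $j\le m$, the step $h_j$ and residual $\Delta_j$ at $\phi^jX$ satisfy
\begin{equation}\label{eq:tube}
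|h_j|\le\frac{C_1\ell^{-3}}{j+1},\qquad |\phi^jX-X_0|\lesssim\ell^{-2}\sqrt a,\qquad |\Delta_j|\lesssim\sqrt{\frac{a}{\eta(j+1)}} .
\end{equation}
Let $Q=I-\eta\Phi P(X_0)\Phi^\top$. Since $x(1-x)^j\le1/(j+1)$ on $[0,1]$, both $\|Q^j\Phi\|^2$ and $\|\Phi^\top Q^j\Phi\|$ are $\lesssim1/(\eta a(j+1))$. By \eqref{eq:step},
\[
\Delta_j=Q^j\Delta(X_0)-Q^j\Phi\big(\theta(X)-\theta(X_0)\big)-\sum_{i<j}Q^{j-1-i}\Phi\,\big[P_i+\theta_i^\top h_i-P(X_0)\big]h_i .
\]
Assume the first bound of \eqref{eq:tube} for $i<j$. Then $\sum_{i<j}|h_i|\lesssim C_1\ell^{-2}$. This gives the second bound, and shows that each square bracket has norm $\lesssim C_1\ell^{-2}a$. Also $|\theta(X)-\theta(X_0)|\lesssim\ell^{-3}a$. The formula for $\Delta_j$ now gives the third bound. Multiplying it by $\eta\Phi^\top$ gives
\[
|h_j|\lesssim\sqrt{\frac{\eta L}{a(j+1)}}+\frac{\ell^{-3}}{j+1}+\sum_{i<j}\frac{C_1^2\ell^{-5}}{(j-i)(i+1)}\lesssim\frac{\ell^{-3}(1+C_1^2/\ell)}{j+1}.
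\]
This closes the induction if $C_1$, and then $N_0$, are large.

Along gradient descent from $X_0$, the matrix $P+\theta^\top h$ is real, symmetric and $\asymp aI$. Since $\eta a$ is small, the stated decrease of the loss follows from \eqref{eq:step}. Summing it gives $\sum|h|^2\lesssim\eta L/a$, and so $\sum|h|\lesssim\sqrt{\eta mL/a}\le\ell^{-6}$.

Now stop SGD when it first has $|X_i-X_0|>\frac14\ell^{-3}\sqrt a$ or loss above $2L$. Let $f$ be either $X\mapsto X-X_0$ or $\Delta$, and let $M_k$ be the bound on $|f\circ\phi^k|$ over $\mathcal B$ from \eqref{eq:tube}. With $v_i=\eta X_iG(\xi_i)$, the usual telescoping of one-step errors reads
\[
f(X_j)-f(\phi^jX_0)=\sum_{i<j}\Big[f\circ\phi^{j-1-i}(\phi X_i+v_i)-f\circ\phi^{j-1-i}(\phi X_i)\Big].
\]
Before stopping, $\phi X_i$ lies within half the radius of $\mathcal B$, and $|v_i|\lesssim\eta\sqrt a\,|\xi_i|$. Apply Cauchy's estimates on the complex line through $\phi X_i$ in direction $v_i$. The linear part of the $i$th summand is a martingale difference of size $\tO(M_{j-1-i}\,\eta|\xi_i|)$. When $|\xi_i|\le\ell^2\sqrt{2L}$, the remainder is $\tO(M_{j-1-i}\,\eta^2L)$. By Burkholder's and Markov's inequalities with $k=\ell$, except with negligible probability the sum is
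\[
\tO\Big(\eta\sqrt L\,\Big(\sum_{k<m}M_k^2\Big)^{1/2}+\eta^2L\sum_{k<m}M_k\Big)
\]
for all $j\le m$ up to and including the stopping time. The first term dominates, because $\eta^2mL\le\eta a\le1$. The sum $\sum M_k^2$ is $O(ma)$ for the first choice of $f$ and $\tO(a/\eta)$ for the second. This proves \eqref{eq:shadow} up to the stopping time. Gradient descent moves by $O(\ell^{-6}\sqrt a)$ and does not raise the loss, so \eqref{eq:shadow} shows that stopping never occurs.
\end{proof}

\subsection{Norm Growth and Hard Tasks}\label{app:growth}

Let $b(u)=(1+u)^{\max\{0,(1-\beta)/(1+\beta)\}}$, so that $\eta b(t)\asymp\delta^2$. Divide $[0,t]$ into windows with endpoints $0=t_0<t_1<\cdots$. The window starting at $t_k$ has $\lceil\ell^{-13}(1+t_k)/\eta\rceil$ steps, except that the last may be shorter. There are $\tO(1)$ windows. The \emph{broken path} runs gradient descent within each window and jumps to the SGD iterate at its end.

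We prove by induction on $k$ that, except with negligible probability,
\begin{equation}\label{eq:induct}
a(t_k)\asymp b(t_k),\qquad L(t_k)\lesssim\frac{b(t_k)}{1+t_k},\qquad \|D(t_k)\|\le\frac{a(t_k)}2 .
\end{equation}
The constants assumed in \eqref{eq:induct} enter only errors that vanish as $\ell\to\infty$, so the constants we deduce do not depend on them.

Assume \eqref{eq:induct} through $t_k$. Lemma~\ref{lem:window} then applies to every window up to $t_{k+1}$. On both paths, each window has $\sum|h|^2=\tO(\delta^2)$ and changes $a$ by a factor $1+o(1)$. As $b$ is nondecreasing, \eqref{eq:step} gives $\|D\|=\tO(\delta^2)a$ throughout. Each window multiplies the loss by at most $1+\tO(\delta)$, so the loss at an endpoint is at most twice the loss at any earlier endpoint.

For any vector $\bar\theta$, consider the potential
\[
\Psi=\tfrac13a^{3/2}-\bar\theta\cdot\theta/\sqrt a .
\]
By \eqref{eq:step} and \eqref{eq:defect}, a gradient descent step changes it by
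\[
\eta\sqrt a\,(\theta-\bar\theta)\cdot g+O\big(|h|^2+|h|\,\|D\|/a\big)\big(a^{3/2}+|\bar\theta|\sqrt a\big).
\]
By \eqref{eq:shadow}, a jump changes it by $\tO(\delta)(a^{3/2}+|\bar\theta|\sqrt a)$. Convexity of $L$ gives $2(\theta-\bar\theta)\cdot g\le L(\bar\theta)-L(\theta)$. Sum along the broken path, whose values we denote by $a_i'$ and $L_i'$, and put $s=\sum_i\eta\sqrt{a_i'}$. After Young's inequality, at every endpoint up to $t_{k+1}$ we obtain
\begin{equation}\label{eq:potential}
a^{3/2}+\sum_i\eta\sqrt{a_i'}\,L_i'\lesssim1+|\bar\theta|^{3/2}+sL(\bar\theta).
\end{equation}
The loss on the broken path rises only at jumps. By \eqref{eq:shadow} and \eqref{eq:induct}, the loss at the endpoint therefore satisfies $L\le2L_i'+\tO(\delta^2)\,b(\eta i)/(1+\eta i)$ for every earlier step $i$. Summing with weights $\eta\sqrt{a_i'}$, and using $L\lesssim1$, shows that the right side of \eqref{eq:potential} also bounds $(1+s)L$.

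Write $b=b(t_{k+1})$. By Lemma~\ref{lem:static} and $T\le N^\alpha$, some $\bar\theta$ has $|\bar\theta|\lesssim b$ and $L(\bar\theta)\lesssim b/(1+t_{k+1})$. Let $a_*$ be the largest value of $a$ at the endpoints so far. Then $s\lesssim t_{k+1}\sqrt{a_*}$, so \eqref{eq:potential} gives $a_*^{3/2}\lesssim b^{3/2}+b\sqrt{a_*}$. Hence $a_*\lesssim b$. If $\beta>1$, then $b=1$ and $(1+t_{k+1})L\le(1+s)L\lesssim1$, which completes the induction.

If $\beta<1$, define $R$ at each endpoint $t_j$ by $R^{3/2+p}=1+s$. Since $1+t_j=b(t_j)^{1+p}$, the upper bound on $a$ gives $R\lesssim b(t_j)$, and hence $N^{-\alpha\beta}\lesssim R^{-p}$. Choosing $\bar\theta$ from \eqref{eq:approx} with this $R$ gives $L\lesssim R^{-p}$. The lower bound in \eqref{eq:approx} then forces $a\gtrsim1+|\theta|\gtrsim R$. So $s$ grows at rate $\gtrsim\sqrt R$ during the next window. Since $1+s$ changes by a factor $1+o(1)$ in a window, $R^{1+p}=(1+s)/\sqrt R$ grows at rate $\gtrsim1$. Therefore $R\gtrsim b$ at $t_{k+1}$. This gives $a\asymp b$ and $L\lesssim b^{-p}=b/(1+t_{k+1})$, and again completes the induction.

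Let $\Omega$ be the event that $\mathcal E$, the bounds on $\xi$, and \eqref{eq:shadow} in every window all hold. For $\beta<1$, \eqref{eq:induct} and \eqref{eq:approx} give, on $\Omega$,
\[
L(t)\lesssim T^{-\beta}\lesssim L(t)+N^{-\alpha\beta}.
\]
Moreover $L\ge\mu\{0\}$, so $\E[L\mathbf 1_\Omega]\gtrsim N^{-\alpha\beta}$ by Lemma~\ref{lem:static}. Thus $\E[L\mathbf 1_\Omega]\asymp T^{-\beta}$. The other three terms in (c) are at most $T^{-\beta}$ when $T\le N^\alpha$. This proves (c) for hard tasks.

\subsection{Slow Modes and Easy Tasks}

Let $\beta>1$, so that $T=t$ and $\delta^2=\eta$. On $\Omega$ the SGD iterates satisfy
\begin{equation}\label{eq:easy}
a_i\lesssim1,\qquad \sum_{i\le n}\eta L_i\asymp1 .
\end{equation}
The upper bounds follow from \eqref{eq:shadow}, \eqref{eq:induct} and \eqref{eq:potential}. For the lower bound, a gradient descent step multiplies $|\Delta|$ by at least $1-C\eta$, so by \eqref{eq:shadow} the loss is $\gtrsim1$ until time $1$.

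Let $\zeta$ be the first index $j$ at which $a_j$ or $\sum_{i\le j}\eta L_i$ exceeds its upper bound in \eqref{eq:easy}, or $|\xi_{j-1}|>\ell^2\sqrt{L_{j-1}}$. On $\Omega$ we have $\zeta>n$. For $j<\zeta$ we have $\sum_{i<j}|h_i|^2=\tO(\eta)$.

\paragraph{The Discrete Neuron}
Let $U_0=I$ and $U_{i+1}=U_i(I+G(h_i))$. The last $N$ rows of $U$ are $X$. Call its first row $u^\top=(\rho,z^\top)$, so that $z_j=\sum_{i<j}\rho_ih_i$. With $J=\operatorname{diag}(-1,I)$,
\begin{equation}\label{eq:lorentz}
(I+G(h))\,J\,(I+G(h))=J+\operatorname{diag}(|h|^2,-hh^\top).
\end{equation}
Consider steps before $\zeta$. As long as $\|U\|\le\ell$, \eqref{eq:lorentz} gives $UJU^\top=J+\tO(\eta)$. Then $U^{-1}=JU^\top J+\tO(\eta)$, and so
\[
E:=U^\top JU-J=X^\top X-uu^\top-J=\tO(\eta).
\]
Since $a\lesssim1$ and $D$ is a block of $UJU^\top-J$, the matrix $X$ is bounded, and the last display then bounds $u$. By induction, $\|U\|\lesssim1$ and $\|U^{-1}\|\lesssim1$ at all these steps. Also $\rho^2=a+\tO(\eta)$ and $\rho$ moves in small steps, so $\rho\asymp1$.

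Let $d^\top$ be the first row of $E$, and let $E'$ consist of the other rows. By \eqref{eq:lorentz}, $E'_+=(E'+hd^\top)(I+G(h))-h\,(0,h^\top)$. The first column of $E'$ is $\theta-\rho z$. Solving the recursion, with $e_0$ the first basis vector,
\begin{equation}\label{eq:theta}
\theta_j=\rho_j\sum_{i<j}\rho_ih_i+\Big(\sum_{i<j}h_id_i^\top U_i^{-1}-\sum_{i<j}h_i\,(0,h_i^\top)\,U_{i+1}^{-1}\Big)U_je_0 .
\end{equation}

\paragraph{The Residual in Slow Modes}
Let $\Pi=\Pi_\epsilon$ with $\epsilon\le1$. Then $\Pi\Phi h_i=\eta K\Pi\Delta_i+\eta\Pi\Phi\xi_i$, and the first term has norm at most $\eta\epsilon|\Pi\Delta_i|$. Put
\[
\nu^2=\frac\eta B\tr(K^2\Pi),\qquad Z_j=\sum_{i<\min\{j,\zeta\}}\eta\rho_i\Pi\Phi\xi_i,\qquad \|v\|_\Omega^2=\E\big[|v|^2\mathbf 1_\Omega\,\big|\,S\big].
\]
By \eqref{eq:noise} and \eqref{eq:easy}, the terms $\eta\Pi\Phi\xi_i\mathbf 1_{i<\zeta}$ with $i<n$ have total variance $\asymp\nu^2$. Thus $\|Z_j\|_{L^2}\le\|Z_n\|_{L^2}\asymp\nu$.

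Apply $\Pi\Phi$ to \eqref{eq:theta}. The noise in the first sum is $Z_j$. The noise in the second, stopped at $\zeta$, is a matrix martingale of $L^2$ norm $\tO(\eta)\nu$. The noise in the third contributes $\tO(\sqrt\eta)\nu$, by Cauchy--Schwarz. Since $U_j$ is bounded on $\Omega$,
\begin{equation}\label{eq:slow}
\big\|\Pi\Delta_j-(\Pi y-\rho_jZ_j)\big\|_\Omega\lesssim\tO(\delta)\,\nu+\epsilon\sum_{i<j}\eta\|\Pi\Delta_i\|_\Omega .
\end{equation}
Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|\Pi\Delta_j\|_\Omega\lesssim e^{C\epsilon\eta j}\big(|\Pi y|+\nu\big).
\end{equation}
Write $\mathcal F(u)=F_N(u)+\frac\eta Bu^{-2+1/\alpha}$. The eigenvalue bounds give $\tr(K^2\Pi)\lesssim\epsilon^{2-1/\alpha}$, with a matching lower bound when $\epsilon\ge CN^{-\alpha}$. For smaller $\epsilon$ this term is dominated by the plateau. Lemma~\ref{lem:static} therefore gives
\begin{equation}\label{eq:rate}
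\E\big[(|\Pi y|^2+\nu^2)\mathbf 1_{\mathcal E}\big]\asymp\mathcal F(1/\epsilon).
\end{equation}

\paragraph{Lower Bound}
Set $\rho_n=1$ off $\Omega$. As $Z_n$ has mean zero, the $L^2$ norm of $\Pi y/\rho_n-Z_n$ is at least $c|\Pi y|$. By the triangle inequality it is also at least $c\nu-C|\Pi y|$. Hence it is $\gtrsim|\Pi y|+\nu$. Restricting to $\Omega$ costs a negligible amount, because $\|Z_n\|_{L^4}\lesssim n$. Take $\epsilon=c_1/t$. By \eqref{eq:gronwall}, the error in \eqref{eq:slow} is at most $(Cc_1+\tO(\delta))(|\Pi y|+\nu)$. For small $c_1$ we conclude that $\|\Pi\Delta_n\|_\Omega\gtrsim|\Pi y|+\nu$, up to a negligible term. Since $L\ge|\Pi\Delta|^2$, \eqref{eq:rate} gives $\E[L(t)\mathbf 1_\Omega]\gtrsim\mathcal F(t)$.

\paragraph{Upper Bound}
Let $\kappa$ be a large constant. Given an endpoint $t'\ge3\kappa$, choose an endpoint $t''\in[t'/3,t'/2]$ and put $\epsilon=\kappa/t'$. Since $|g|^2\ge\epsilon(L-|\Pi\Delta|^2)$, each gradient descent step of the broken path satisfies
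\[
L_+\le(1-c\eta\epsilon)L+c\eta\epsilon|\Pi\Delta|^2 .
\]
Iterate from $t''$ to $t'$, using \eqref{eq:shadow} to account for the jumps and to return to the SGD residuals. On $\Omega$ this gives
\[
L(t')\le\big(e^{-c\kappa}+\tO(\delta)\big)L(t'')+C\epsilon\sum_{\eta i<t'}\eta|\Pi\Delta_i|^2 .
\]
By \eqref{eq:gronwall} and \eqref{eq:rate},
\[
\E[L(t')\mathbf 1_\Omega]\le\big(e^{-c\kappa}+\tO(\delta)\big)\,\E[L(t'')\mathbf 1_\Omega]+C_\kappa\,\mathcal F(t').
\]
We have $\mathcal F(t'')\le3^{\beta+2}\mathcal F(t')$. Choose $\kappa$, and then $N_0$, so that $3^{\beta+2}(e^{-c\kappa}+\tO(\delta))\le\frac12$. The loss is $O(1)$ before time $3\kappa$, so induction over the endpoints gives $\E[L(t)\mathbf 1_\Omega]\lesssim\mathcal F(t)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
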